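# A Stretched-Exponential Memory–Sample Tradeoff for the Minimal Eigenvector of a Highly Ill-Conditioned Covariance Matrix

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper proves that, when memory is limited, a minimal eigenvector of a covariance matrix can be far harder to estimate than a maximal one. The data are independent complex Gaussian snapshots of large dimension $n$. The eigenvalues lie in $[1/\kappa,1]$, where $\log_2\kappa\ge n^3$, and the wanted eigenvalue is separated from the rest by a factor of two. Memory is counted in words of $\log_2\kappa$ bits. A maximal eigenvector can then be found with $O(n)$ words and polynomially many snapshots. However, for $\rho$ between an absolute constant and $n$, every algorithm with $n^2/\rho$ words needs more than $2^{\rho^{1/4}/200}$ snapshots, in the worst case, merely to correlate with a minimal eigenvector. The same bound holds for linear prediction. Conversely, $O(n^2/\rho)$ words and $(n\log\kappa)^{O(\rho)}$ snapshots suffice to find a minimal eigenvector.**

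***Index Terms*—Adaptive algorithms, eigenvalue problems, linear prediction, memory–sample tradeoffs, minor subspace estimation.**

## I. Introduction

THIS paper studies the minimization of $x^HRx$ subject to $x^Hx=1$ when the covariance matrix $R\in\mathbb C^{n\times n}$ is seen only through a stream of snapshots. While applying his algorithms for unitary constraints to this cost function, Manton [1, Sec. VIII] observed that a minimal eigenvector seems inherently harder to compute than a maximal one. If the matrix is given explicitly, the two problems are equivalent, since $R$ can be replaced by $-R$. An adaptive algorithm cannot make this replacement. It is shown here that the asymmetry is then real, and that memory is its cause.

There are two familiar ways to estimate a minimal eigenvector. One stores $O(n^2)$ numbers and works with the sample covariance matrix. It needs only $O(n)$ snapshots, whatever the eigenvalue spread $\kappa$. The other updates $O(n)$ numbers by a gradient rule, and it slows down as $\kappa$ grows. It is natural to seek an algorithm with the memory of the second and the insensitivity of the first.

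The main result is that no such algorithm exists, even if it is allowed unlimited computation and a number of snapshots polynomial in $n$ and $\log\kappa$. For Gaussian snapshots with $\log_2\kappa\ge n^3$, an algorithm storing $n^{2-\delta}$ numbers of $O(\log\kappa)$ bits each, with $0<\delta\le1$, needs $2^{\Omega(n^{\delta/4})}$ snapshots in the worst case. The spread in this statement is very large, and nothing is claimed for $\kappa$ polynomial in $n$.

### A. Applications

Minimal eigenvectors are needed in array processing and frequency estimation, which has motivated many minor subspace trackers; see [1], [2] and their references. The lower bound applies to every tracker that keeps $O(n)$ numbers of $O(\log\kappa)$ bits, even when $R$ is constant in time.

The bound also holds for linear prediction. The least-mean-square filter uses linear memory and is sensitive to the eigenvalue spread, whereas recursive least squares uses quadratic memory and is not [3]. Theorem 2 shows that nearly quadratic memory is unavoidable if this insensitivity is to hold for all spreads.

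### B. Related Work

Maximal eigenvectors can be estimated with nearly linear memory by noisy power iterations [4], [5].

Raz [6] proved that learning a parity needs either quadratic memory or exponentially many samples. Over the reals, the known gaps are much smaller. For regression with isotropic Gaussian covariates and accuracy $\epsilon$, Sharan, Sidford and Valiant [7] proved that $n^2/4$ bits force $\Omega(n\log\log(1/\epsilon))$ samples when $\epsilon$ is sufficiently small. This was improved to $\Omega(n\log(1/\epsilon))$ in [8]. The question of ill-conditioned covariances was raised in [7], with a conjecture for polynomially bounded $\kappa$ that is not settled here. Dagan, Kur and Shamir [9] proved that quadratic memory is needed to find an approximate null vector of $n-1$ vectors seen once. They also pointed out that no exponential gap was known over the reals. The present bound appears to be the first, for second-order statistics of Gaussian data, that is exponential in a power of the dimension.

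Layered constructions give strong memory–query tradeoffs for feasibility problems [10], [11], and the hard family below follows that idea. In those models, the algorithm must present a query vector, which the proof can inspect. A snapshot requires no query. The algorithm may store it, mix it with others and extract information from it much later, so a different argument is needed.

Several other ideas are borrowed. The induction resembles the use of random restrictions in circuit complexity [12]. Lemma 10 is a continuous version of the density-restoring partition of [13]. Lemma 8 uses the inversion of a Riesz integral on the cone of positive definite matrices [14]. The recursion over blocks of coordinates in Section VIII is analogous to that of [15].

### C. Outline of Paper

Section II states the results and defines the hard family. Section III shows how a small positive average over full-rank matrices can be imitated by a signed average over low-rank ones. Sections IV and V prove that one random layer reduces the rank on which a bounded-memory computation depends. Section VI iterates this reduction, and Section VII deduces the lower bounds. Section VIII proves the upper bounds. Sections IX and X discuss the results and conclude.

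*Notation:* The Frobenius and spectral norms are $\|\cdot\|$ and $\|\cdot\|_2$. The largest absolute row sum of a matrix is $\|\cdot\|_\infty$. The inner product is $\langle X,Y\rangle=\Re\,\mathrm{tr}\{X^HY\}$, and $\jmath=\sqrt{-1}$. A signed measure $\nu$ has total variation $\|\nu\|$ and Fourier transform $\hat\nu(\Theta)=\int e^{\jmath\langle\Theta,Y\rangle}\nu(dY)$. The eigenvalues of $R$ are $\lambda_1\le\dots\le\lambda_n$. The letter $C$ denotes absolute constants that may change from line to line.

## II. Model and Main Results

The snapshots are $y_t=Lg_t$, where $R=LL^H$ and the $g_t$ are independent standard complex Gaussian vectors. Let $\mathcal R$ be the set of $R$ with $\kappa^{-1}I\preceq R\preceq I$. A *word* is $\log_2\kappa$ bits.

*Definition 1 (Adaptive Algorithm):* An algorithm with $S$ bits of memory has $N\le2^S$ states and a fixed initial state. At time $t$, it changes state according to an $N\times N$ stochastic matrix $K_t(y_t)$, where $K_t$ is any Borel function. Its output is a possibly randomized function of the final state.

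Thus the snapshots are seen exactly, and only what is kept between snapshots is charged.

*Theorem 2 (Lower Bound):* There is an absolute constant $\rho_0$ with the following property. Let $\rho_0\le\rho\le n$ and $\log_2\kappa\ge n^3$. Consider an algorithm with at most $n^2/\rho$ words that reads at most $2^{\rho^{1/4}/200}$ snapshots.

1) If it outputs a unit vector $\hat v$, then there is an $R\in\mathcal R$ with $\lambda_2\ge2\lambda_1$ whose unit minimal eigenvector $v$ satisfies $\mathbb E|\hat v^Hv|^2\le n^{-1/2}$.
2) If it outputs a linear predictor of the last coordinate of a snapshot from the other coordinates, then there is an $R\in\mathcal R$ for which the mean square error is within a factor $n$ of the optimum with probability at most $3n^{-1/2}$.

*Theorem 3 (Upper Bounds):* Let $n$ be sufficiently large, $\log_2\kappa\ge n^3$ and $1\le\rho\le n$. Each of the following can be found, for every $R\in\mathcal R$ with the stated gap, in the sense that $|\hat v^Hv|^2\ge1-1/n$ with probability at least $1-2/n$:

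1) a maximal eigenvector, if $\lambda_n\ge2\lambda_{n-1}$, using $O(n)$ words and $n^{O(1)}$ snapshots;
2) a minimal eigenvector, if $\lambda_2\ge2\lambda_1$, using $O(n^2/\rho)$ words and $(n\log\kappa)^{O(\rho)}$ snapshots.

For instance, let $\kappa=2^{n^3}$. Polynomially many snapshots then suffice for a minimal eigenvector with any fixed fraction of $n^2$ words. They do not suffice with $o(n^2/\log^4n)$ words.

Theorem 2 follows from a stronger statement: nothing at all can be learned about the innermost block of the following family.

*Definition 4 (Layered Family):* Given positive integers $m$ and $d$, set
$$a=16d,\qquad M=16m+1,\qquad n=Md,\qquad n_j=n-ja,$$
so that $n_m=d$. For $0<\varepsilon<1$, define
$$\Lambda(A,L)=\begin{bmatrix}I_a&0\\ A&\varepsilon L\end{bmatrix}.$$
Let $A_j\in\mathbb C^{n_j\times a}$, $j=1,\dots,m$, be independent and uniform on the balls $\|A_j\|\le1/n$. For $B\in\mathbb C^{d\times d}$, set
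$$L_B=\Lambda(A_1,\Lambda(A_2,\dots\Lambda(A_m,B)\dots)).$$

*Theorem 5 (Indistinguishability):* Assume that $n$ exceeds an absolute constant, $d\ge M^3$, and $\log_2(1/\varepsilon)\ge n^{8/3}$. Let an algorithm with
$$S\le\frac{d^2}{8M}\log_2\frac1\varepsilon\tag{1}$$
bits read $2^m$ snapshots $L_Bg_t$. Let $P_B$ be the distribution of its final state, averaged over $A_1,\dots,A_m$. Then $\|P_B-P_{\tilde B}\|_1\le n^{-2}$ whenever $\|B\|_2,\|\tilde B\|_2\le1$.

The idea of the proof is as follows. The transition matrix for one snapshot is an average of functions of $Lg$, so it depends on $L$ one direction at a time. Joining two time intervals doubles the number of directions. Passing through one random layer reduces it again, because the memory is too small to undo the layer in many directions. Each layer therefore permits one doubling of the running time.

## III. Signed Averages Over Low-Rank Matrices

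This section makes precise the dependence of a function on a few directions.

*Definition 6 (Null Measure):* A finite signed measure $\nu$ on a space of matrices is *$r$-null* if $\hat\nu(\Theta)=0$ whenever $\operatorname{rank}\Theta\le r$.

*Lemma 7:* Let $\nu$ be $r$-null, and let $F$ be a bounded Borel function.

1) The image of $\nu$ under $H\mapsto UHV$ is $r$-null for any fixed matrices $U$ and $V$.
2) If $V$ has at most $r$ columns, then $\int F(HV)\,\nu(dH)=0$.
3) If $\operatorname{rank}P+\operatorname{rank}P'\le r$, then $\int F(PH,HP')\,\nu(dH)=0$.

*Proof:* The image measures have Fourier transforms $\hat\nu(U^H\Theta V^H)$, $\hat\nu(\Theta V^H)$ and $\hat\nu(P^H\Theta_1+\Theta_2P'^H)$, respectively. The first vanishes if $\operatorname{rank}\Theta\le r$, and the other two vanish identically. □

Fix $0<\eta\le1/2$. Let $\sigma_\ell$ be the distribution of $(I+\eta E)^{1/2}V$, where $E$ is uniform on the Frobenius unit ball of $\ell\times\ell$ Hermitian matrices and $V$ is an independent Haar unitary matrix.

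*Lemma 8 (Low-Rank Imitation):* Let $1\le r<\ell$. There is a real function $w$ on $\mathbb C^{\ell\times r}$, supported in $\|G\|_2\le2$ and satisfying $|w|\le(\ell/\eta)^{C\ell^2}$, with the following property. Define $\omega_{\ell,r}$ by
$$\int F\,d\omega_{\ell,r}=\int\mathbb E_V F([G\ \ 0]V)\,w(G)\,dG,$$
where $V$ is Haar unitary. Then $\sigma_\ell-\omega_{\ell,r}$ is $r$-null.

*Proof:* The leading $r\times r$ block of $I+\eta E$ has a density
$$f(\Sigma)\propto\left(1-\|\Sigma-I\|^2/\eta^2\right)_+^{(\ell^2-r^2)/2}$$
on the Hermitian matrices. The exponent exceeds $r(\ell-r)$ by $(\ell-r)^2/2$. Hence $f$ has $r(\ell-r)$ continuous derivatives, all bounded by $(\ell/\eta)^{C\ell^2}$.

The map $G_1\mapsto G_1^HG_1$ sends Lebesgue measure on $\mathbb C^{r\times r}$ to $1/c$ times Lebesgue measure on the positive definite cone, where $c=\pi^{-r(r+1)/2}\prod_{i=0}^{r-1}i!$. This is the square case of the complex Wishart integral [16], and the same holds for $G_1\mapsto G_1G_1^H$.

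Let $\partial$ be the matrix of first-order differential operators for which $\partial\,e^{\mathrm{tr}\{\Gamma\Sigma\}}=\Gamma e^{\mathrm{tr}\{\Gamma\Sigma\}}$. Define
$$W=c\,\pi^{-r(\ell-r)}\det(-\partial)^{\ell-r}f,\qquad w(G)=W(G^HG).$$
The support and size of $w$ are as stated. It is claimed that
$$\int_{\mathbb C^{(\ell-r)\times r}}W(\Sigma+G_2^HG_2)\,dG_2=c\,f(\Sigma).\tag{2}$$
Multiply both sides by $e^{\mathrm{tr}\{\Gamma\Sigma\}}$, where $\Gamma-I$ is skew-Hermitian, and integrate over Hermitian $\Sigma$. On the left, the Gaussian integral over $G_2$ contributes $\pi^{r(\ell-r)}(\det\Gamma)^{-(\ell-r)}$, and integration by parts contributes $(\det\Gamma)^{\ell-r}$. The two transforms therefore agree. Both sides of (2) are continuous, so Fourier uniqueness proves (2).

Let $G_1$ be the top $r$ rows of $G$. By (2), its marginal under $w(G)\,dG$ has density $cf(G_1^HG_1)=cf(G_1G_1^H)$. Hence $G_1G_1^H$ has density $f$.

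Both $\sigma_\ell$ and $\omega_{\ell,r}$ are invariant under left and right unitary multiplication. By left invariance, $U^HHH^HU$ has density $f$ under both measures, for every $U\in\mathbb C^{\ell\times r}$ with $U^HU=I$. By right invariance, $U^HH$ has the same distribution under both. Every $\Theta$ of rank at most $r$ equals $U\Theta'$ for some such $U$, and $\langle\Theta,H\rangle=\langle\Theta',U^HH\rangle$. This completes the proof. □

## IV. Spread Measures

This section collects facts about measures that are not concentrated near any affine subspace of a certain kind. In Sections IV and V, $d\ge2$, $a=16d$, and $x\lesssim y$ means $x\le d^{Cd^2}y$.

*Definition 9 (Spread Measure):* Let $r\in\{d,2d\}$. A nonnegative measure $\mu$ on $\mathbb C^{r\times a}$ of mass at most one is *spread* if it is supported in $\|Y\|\le3$ and
$$\mu\{Y:\|T(Y-Y_0)\|\le1\}\lesssim|\det T|^{-3a/2}\tag{3}$$
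for every $Y_0$ and every invertible $T\in\mathbb C^{r\times r}$.

The uniform distribution on the unit ball is spread, since it gives the set in (3) mass at most $\min\{1,|\det T|^{-2a}\}$. Applying (3) to $T/i$ for $i=1,2,\dots$ and summing shows that a spread measure satisfies
$$\int e^{-\|T(Y-Y_0)\|^2}\mu(dY)\lesssim|\det T|^{-3a/2}.\tag{4}$$

A *tube* is a set $\{Y:\|T(Y-Y_0)\|\le1\}$ with $T$ Hermitian and $T\succeq I$.

*Lemma 10 (Extraction):* Let $\mu_0$ be a nonnegative measure on $\mathbb C^{d\times a}$ that is dominated by the uniform distribution on the unit ball and has mass at least $\beta>0$. There is a tube $\mathcal T$ with
$$(\det T)^{a/2}\le2/\beta,\qquad\mu_0(\mathcal T)\ge(\beta/2)^4,\tag{5}$$
such that $T(Y-Y_0)$ has a spread distribution when $Y$ is drawn from $\mu_0$ conditioned on $\mathcal T$.

*Proof:* Give each tube the score $\mu_0(\mathcal T)(\det T)^{3a/2}$. The score is continuous in $(T,Y_0)$ and is at most $(\det T)^{-a/2}\le1$. The unit ball has score at least $\beta$. From a fixed countable dense list of tubes, choose the first whose score exceeds half the supremum. Then (5) holds.

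Let $Y'=T(Y-Y_0)$, and fix $Y_1$ and an invertible $T_1$. Put $T_2=(I+T_1^HT_1)^{1/2}$. The set
$$\{Y':\|Y'\|\le1,\ \|T_1(Y'-Y_1)\|\le1\}$$
has diameter at most $3$ in the norm $Y'\mapsto\|T_2Y'\|$. It is therefore covered by $7^{2da}$ unit balls of that norm. In terms of $Y$, each ball is a tube with determinant $\det T\det T_2\ge\det T\,|\det T_1|$. Its score is at most twice that of $\mathcal T$, so its measure is at most $2\mu_0(\mathcal T)|\det T_1|^{-3a/2}$. This proves (3). □

*Remark:* Removing the tube and repeating splits any dominated measure into at most $(2/\beta)^4$ pieces of this kind and a remainder of mass less than $\beta$. Since the list is fixed and countable, the splitting is measurable in any parameter on which the density depends measurably.

*Lemma 11 (Fourier Decay):* Let $\mu$ on $\mathbb C^{d\times a}$ and $\mu'$ on $\mathbb C^{r\times a}$ be spread. Then
$$\int_{\mathbb C^{d\times r}}(1+\|\Theta\|)\left(\int|\hat\mu(\Theta Y)|^2\mu'(dY)\right)^{1/2}d\Theta\lesssim1.\tag{6}$$

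*Proof:* Fix $\Theta$, and let $\Gamma=(I+\Theta^H\Theta)^{1/2}$. Define
$$F(Y)=\int e^{\|\Gamma^{-1}\Theta^HA\|^2/2}\,e^{\jmath\langle Y,\Theta^HA\rangle}\mu(dA).$$
The first factor in the integrand is at most $e^{9/2}$. If $G$ has independent standard normal real and imaginary parts, then $\hat\mu(\Theta Y)=\mathbb E\,F(Y+\Gamma^{-1}G)$. By Jensen's inequality,
$$\int|\hat\mu(\Theta Y)|^2\mu'(dY)\le(\det\Gamma)^{2a}\int|F(Y')|^2\int e^{-\|\Gamma(Y'-Y)\|^2/2}\mu'(dY)\,dY'.$$
Since $\Gamma\succeq I$ and $\|Y\|\le3$,
$$\tfrac12\|\Gamma(Y'-Y)\|^2\ge\tfrac14\|\Gamma(Y'-Y)\|^2+\tfrac18\|Y'\|^2-\tfrac94.$$
By (4), the inner integral is therefore $\lesssim(\det\Gamma)^{-3a/2}e^{-\|Y'\|^2/8}$. Expanding $|F|^2$ and integrating over $Y'$ gives
$$\int|F(Y')|^2e^{-\|Y'\|^2/8}dY'\lesssim\iint e^{-2\|\Theta^H(A-\tilde A)\|^2}\mu(dA)\mu(d\tilde A)\lesssim(\det\Gamma)^{-3a/2}.$$
The last step uses $\|A-\tilde A\|\le6$ and (4) with $T=(I+\Theta\Theta^H)^{1/2}$. Altogether,
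$$\int|\hat\mu(\Theta Y)|^2\mu'(dY)\lesssim(\det\Gamma)^{-a}=\det(I+\Theta^H\Theta)^{-8d}.$$

Since $1+\|\Theta\|\le2\det(I+\Theta^H\Theta)^{1/2}$, it remains to integrate $\det(I+\Theta^H\Theta)^{-s}$ for $s=4d-1/2\ge d+r$. Integrating over one row of $\Theta$ at a time gives Hua's integral [17]:
$$\int\det(I+\Theta^H\Theta)^{-s}d\Theta=\prod_{i=0}^{d-1}\frac{\pi^r}{(s-i-1)(s-i-2)\cdots(s-i-r)}\le\pi^{dr}.\qquad\square$$

## V. Effect of One Random Layer

This section proves the central estimate. The index $s$ stands for the state at the start of a time interval, which may carry information about $A$. The index $i$ stands for the state at the end.

*Proposition 12 (Rank Reduction):* Let $k\ge1$, $0<t\le1/4$ and $N\le t^{-(k+1)d}$. Let $A\in\mathbb C^{d\times a}$ and $\Xi\in\mathbb C^{a\times d}$ be independent and uniform on the unit balls. For $1\le s,i\le N$, let $\phi_{s,i}$ be real Borel functions with $\sum_i|\phi_{s,i}|\le1$, and define
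$$p_{s,i}(A,Z)=\mathbb E_\Xi\,\phi_{s,i}(\Xi,A\Xi+Z).$$
If $\nu$ is a $2k$-null measure on $\mathbb C^{d\times d}$, supported in $\|Z\|\le t$ and with $\|\nu\|\le1$, then
$$\mathbb E_A\max_s\sum_i\left|\int p_{s,i}(A,Z)\,\nu(dZ)\right|\lesssim t^{1/4}.\tag{7}$$

*Proof:* Let $e_s(A)\le1$ be the sum in (7), and put $\beta=t/(2N)$. By a union bound, it suffices to show that $\Pr\{e_s(A)>\tau\}<\beta$ for each $s$, where $\tau=d^{C_1d^2}t^{1/4}$ and $C_1$ is a large constant. Suppose this fails for some $s$, and drop $s$ from the notation. Splitting each $\phi_i$ into positive and negative parts can only increase $e$. It may therefore be assumed that $\phi_i\ge0$, with $2N$ indices $i$.

Any matrix $T\succeq I$ satisfying (5) has at most $k$ eigenvalues greater than $t^{-1/4}$. Otherwise,
$$(\det T)^{a/2}>t^{-2(k+1)d}\ge4N/t=2/\beta.$$

*Step 1 (Restricting $A$):* Apply Lemma 10 to the set $\{e>\tau\}$. This gives $A=A_0+T^{-1}A'$, where $A'$ has a spread distribution $\mu$ on the unit ball and $e(A)>\tau$ almost surely. A contradiction will follow from showing that $\mathbb E_\mu e\lesssim t^{1/4}$, with a constant independent of $C_1$.

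Let $P$ be the spectral projector of $T$ for the eigenvalues greater than $t^{-1/4}$. With $\psi_i(\Xi,X)=\phi_i(\Xi,A_0\Xi+T^{-1}X)$,
$$p_i=\mathbb E_\Xi\,\psi_i(\Xi,A'\Xi+TZ).$$
For fixed $\Xi$, the matrix $A'\Xi$ has characteristic function $\hat\mu(\Theta\Xi^H)$. It therefore has a density bounded by
$$D(\Xi)=\int|\hat\mu(\Theta\Xi^H)|\,d\Theta.$$
Minkowski's inequality and Lemma 11 give
$$\mathbb E_\Xi D(\Xi)^2\lesssim1.\tag{8}$$

*Step 2 (Partitioning $\Xi$):* For each $X$ and $i$, weight the uniform distribution of $\Xi^H$ by $\psi_i(\Xi,X)$, and split it as in the remark after Lemma 10. Index the pieces by $q$.

Piece $q$ has mass $\alpha_q$ and lies in a set $\|(\Xi-\Xi_q)F_q\|\le1$, where $F_q\succeq I$ satisfies (5). Write $\mathbb E_q$ for expectation over the normalized piece. Under $\mathbb E_q$, the matrix $F_q(\Xi-\Xi_q)^H$ is spread. Let $P_q$ be the spectral projector of $F_q$ for the eigenvalues greater than $t^{-1/4}$.

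For fixed $X$, the pieces and remainders for all $i$ together are dominated by the uniform distribution. The remainders have total mass at most $2N\beta=t$.

*Step 3 (An Approximation That $\nu$ Annihilates):* Let $\chi$ be a smooth probability density on $\mathbb C^{d\times d}$ supported in $\|X\|\le\zeta$. By (5), $\zeta$ can be taken so small that $\zeta\|F_q\|_2\le1$ for every piece. Define
$$p_i^\chi=\int\mathbb E_\Xi\left[\psi_i(\Xi,X)\,\chi(X-TZ-A'\Xi)\right]dX.$$
The pair $(\Xi,A'\Xi)$ has a density. Hence, for each $Z$, $\mathbb E_\mu|p_i^\chi-p_i|\to0$ as $\zeta\to0$. Next, define
$$Z_q=PZ+(I-P)ZP_q,\qquad\bar p_i=\int\sum_q\alpha_q\,\mathbb E_q\,\chi(X-TZ_q-A'\Xi)\,dX,$$
where the sum is over the pieces belonging to $(X,i)$. The projectors $P$ and $P_q$ have rank at most $k$. Lemma 7 and Fubini's theorem therefore give $\int\bar p_i\,d\nu=0$. It now suffices to prove that
$$\mathbb E_\mu\sum_i|p_i^\chi-\bar p_i|\lesssim t^{1/4}\tag{9}$$
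uniformly in $\|Z\|\le t$ and in small $\zeta$.

Fix $X$ and $Z$. Put $x=X-TZ$ and $\Delta_q=T(I-P)Z(I-P_q)$. By the choice of the projectors,
$$\|\Delta_q\|\le\|\Delta_qF_q\|\le t^{1/2}.\tag{10}$$
Piece $q$ contributes $\alpha_qh_q(A')$ to the integrand of $p_i^\chi-\bar p_i$, where
$$h_q(A')=\mathbb E_q\left[\chi(x-A'\Xi)-\chi(x+\Delta_q-A'\Xi)\right].$$
All contributions, including those of the remainders, vanish unless $\|x\|\le3$. This ball has volume $\lesssim1$, so it is enough to bound the integrand for fixed $X$.

Since $\mathbb E_\mu\chi(x-A'\Xi)\le D(\Xi)$, the remainders contribute $\lesssim t^{1/2}$ by (8) and the Cauchy–Schwarz inequality. For the pieces, let $J_q=(\det F_q)^{2d}$ and $v_q=\mu\{h_q\ne0\}$. Summing over the pieces for all $i$,
$$\sum_q\alpha_q\mathbb E_\mu|h_q|\le\Big(\sum_q\alpha_qv_qJ_q\Big)^{1/2}\Big(\sum_q\frac{\alpha_q}{J_q}\,\mathbb E_\mu h_q^2\Big)^{1/2}.\tag{11}$$

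*Step 4 (First Factor):* If $h_q(A')\ne0$, then $\|(x-A'\Xi)F_q\|\le2$ for some $\Xi$ in the tube of piece $q$. Hence $\|(x-A'\Xi)F_q\|\le4$ for every $\Xi$ in that tube. This confines $A'\Xi$ to a set of volume $\lesssim1/J_q$. Thus $v_qJ_q\lesssim D(\Xi)$ throughout the tube, and (8) gives
$$\sum_q\alpha_qv_qJ_q\lesssim\mathbb E_\Xi D(\Xi)\lesssim1.\tag{12}$$

*Step 5 (Second Factor):* Fourier inversion gives
$$h_q(A')=(2\pi)^{-2d^2}\int\hat\chi(\Theta)e^{-\jmath\langle\Theta,x\rangle}\left(1-e^{-\jmath\langle\Theta,\Delta_q\rangle}\right)\mathbb E_q\,e^{\jmath\langle\Theta\Xi^H,A'\rangle}d\Theta.$$
Let $\Xi$ and $\tilde\Xi$ be independent draws from piece $q$. Since $|\hat\chi|\le1$,
$$\mathbb E_\mu h_q^2\le2\iint|\langle\tilde\Theta,\Delta_q\rangle|\;\mathbb E_q\left|\hat\mu(\Theta\Xi^H-\tilde\Theta\tilde\Xi^H)\right|d\Theta\,d\tilde\Theta.$$
Substitute $\Theta=\Theta_1-\Theta_2F_q$ and $\tilde\Theta=-\Theta_2F_q$. The Jacobian is $J_q$. By (10), $|\langle\tilde\Theta,\Delta_q\rangle|\le t^{1/2}\|\Theta_2\|$. The argument of $\hat\mu$ becomes $[\Theta_1\ \Theta_2]Y$, where
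$$Y=\begin{bmatrix}\Xi^H\\F_q(\tilde\Xi-\Xi)^H\end{bmatrix}\in\mathbb C^{2d\times a}.$$
Let $\mu'$ be the distribution of $Y$ when piece $q$ is given weight $\alpha_q$. Then
$$\sum_q\frac{\alpha_q}{J_q}\,\mathbb E_\mu h_q^2\le2t^{1/2}\int_{\mathbb C^{d\times2d}}\|\Theta\|\int|\hat\mu(\Theta Y)|\,\mu'(dY)\,d\Theta.\tag{13}$$

It is now shown that $\mu'$ is spread. Its mass is at most one, and $\|Y\|\le\sqrt5$. The matrix in (3) can be multiplied on the left by a unitary matrix, so it may be taken block lower triangular, with diagonal blocks $T_{11}$ and $T_{22}$. Given $q$ and $\Xi$, the lower block of $Y$ is a translate of a spread matrix. The constraint from the lower block row therefore has conditional probability $\lesssim|\det T_{22}|^{-3a/2}$. The marginal of $\Xi^H$ is dominated by the uniform distribution, so the constraint from the upper block row has measure at most $|\det T_{11}|^{-3a/2}$. Multiplying these bounds proves (3).

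By Lemma 11, the right side of (13) is $\lesssim t^{1/2}$. Together with (11) and (12), this proves (9). □

## VI. Induction Over the Layers

This section proves Theorem 5. The assumption $d\ge M^3$ gives $m\le n^{1/4}$. Set
$$k=\lfloor d/(4M)\rfloor\ge1,\qquad t=\varepsilon^{1/2},\qquad\eta=4^{-m}n^{-4}.$$
By (1), $N\le t^{-(k+1)d}$.

### A. A Smoothed Process

For a function $\Phi$ of an $n_j\times n_j$ matrix, with $j<m$, define
$$\mathcal S\Phi(L)=\int\Phi(LH)\,\sigma_{n_j}(dH),\qquad\mathcal W\Phi(L)=\int\Phi(LH)\,\omega_{n_j,d}(dH).$$
Define $\mathcal S'$ and $\mathcal W'$ in the same way, but with $H=\mathrm{diag}\{H_1,\dots,H_{n_j/d}\}$. The $d\times d$ blocks are integrated against the product of copies of $\sigma_d$ for $\mathcal S'$, and of $\omega_{d,2k}$ for $\mathcal W'$.

In all four operators, $\|H\|_2\le2$. The total variations of the four measures, and the weights $w$, are bounded by
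$$\Omega=(n/\eta)^{C_0n^2}$$
for a suitable absolute constant $C_0$.

Divide the $2^m$ time steps into dyadic intervals. Each interval of length $2^j$ is assigned a stochastic matrix $\Phi_j(L)$, where $L\in\mathbb C^{n_j\times n_j}$. This matrix also depends on $A_1,\dots,A_j$. For a single time step with transition function $K$, let $\Phi_0(L)=\mathbb E_gK(Lg)$. If an interval has halves with matrices $\Phi_j^{(1)}$ and $\Phi_j^{(2)}$, let
$$\Pi_j=(\mathcal S'\Phi_j^{(1)})(\mathcal S'\Phi_j^{(2)}),\qquad\Phi_{j+1}(L)=(\mathcal S\Pi_j)(\Lambda(A_{j+1},L)).\tag{14}$$
Deleting $\mathcal S$ and $\mathcal S'$ from (14) gives the true transition matrices of the algorithm.

*Lemma 13:* For all $A_1,\dots,A_m$ and $B$, the matrix $\Phi_m(B)$ is within $n^{-3}$, in the norm $\|\cdot\|_\infty$, of the true transition matrix for the whole run.

*Proof:* Replacing $L$ by $LH$ at level $j$ amounts to multiplying the last $n_j$ coordinates of each $g_t$ by $H$. In both $\mathcal S$ and $\mathcal S'$, $\|HH^H-I\|\le\eta\sqrt n$. The Kullback–Leibler divergence of the modified $g_t$ from the original is at most $\|HH^H-I\|^2$. By Pinsker's inequality, their $L^1$ distance is at most $\gamma=2\eta\sqrt n$.

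The errors $u_j$ therefore satisfy $u_0=0$ and
$$u_{j+1}\le2(u_j+2^j\gamma)+2^{j+1}\gamma.$$
Hence $u_m\le m2^{m+1}\gamma\le n^{-3}$. □

The smoothing is built into the process so that its error is never multiplied by $\Omega$.

### B. Doubling and Reducing the Rank

For $j<m$, define
$$\delta_j=\sup\ \mathbb E\left\|(\mathcal S'-\mathcal W')\Phi_j(L)\right\|_\infty.$$
The supremum is over the intervals of length $2^j$ and over $\|L\|_2\le4$. The expectation is over $A_1,\dots,A_j$.

The operator $\mathcal S'-\mathcal W'$ telescopes into at most $M$ terms. In term $l$, the block $H_l$ is integrated against the $2k$-null measure $\sigma_d-\omega_{d,2k}$. The earlier blocks are integrated against $\sigma_d$, and the later ones against $\omega_{d,2k}$.

For fixed $g$ and fixed other blocks, $K(LHg)$ depends on $H_l$ only through its product with one vector. Lemma 7 therefore gives $\delta_0=0$.

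*Lemma 14 (Doubling):* If $j<m$ and $\|L\|_2\le2$, then
$$\mathbb E\|(\mathcal S-\mathcal W)\Pi_j(L)\|_\infty\le(1+\Omega)^2\delta_j.$$

*Proof:* Let $\bar\Pi=(\mathcal W'\Phi_j^{(1)})(\mathcal W'\Phi_j^{(2)})$. The factors of $\Pi_j$ have norm one, and those of $\bar\Pi$ have norm at most $\Omega$. Hence $\mathbb E\|\Pi_j-\bar\Pi\|_\infty\le(1+\Omega)\delta_j$ at every argument of spectral norm at most $4$.

By the form of $\omega_{d,2k}$, each factor of $\bar\Pi(L)$ is a signed mixture of bounded functions of $LV$, where $V$ has at most $2kM$ columns. The product is therefore a mixture of bounded functions of $LV$, where $V$ has at most $4kM\le d$ columns. Lemmas 7 and 8 give $(\mathcal S-\mathcal W)\bar\Pi=0$. Applying $\mathcal S-\mathcal W$ to $\Pi_j-\bar\Pi$ completes the proof. □

Define $\Psi_{j+1}(L)=(\mathcal W\Pi_j)(\Lambda(A_{j+1},L))$. Split the integration variable $G$ of Lemma 8 into its first $a$ rows $\Xi$ and its remaining rows $G'$. Then
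$$\Psi_{j+1}(L)=\iint w(\Xi,G')\,\tilde\Pi\!\left(\begin{bmatrix}\Xi\\A_{j+1}\Xi+\varepsilon LG'\end{bmatrix}\right)d\Xi\,dG',\tag{15}$$
where $\tilde\Pi(Y)=\mathbb E_V\Pi_j([Y\ \ 0]V)$. The matrix $\tilde\Pi(Y)$ is stochastic, and the function $\tilde\Pi$ does not depend on $A_{j+1}$.

*Lemma 15 (Reduction):* If $j+1<m$ and $\|L\|_2\le4$, then
$$\mathbb E\|(\mathcal S'-\mathcal W')\Psi_{j+1}(L)\|_\infty\le\Omega^C\varepsilon^{1/8}.$$

*Proof:* Consider term $l$ of the telescoping sum. Fix $A_1,\dots,A_j$, the matrix $G'$, and all the blocks other than $H_l$. Then
$$\varepsilon LHG'=Z_0+\varepsilon L_lH_lG'_l,$$
where $Z_0$ is fixed, $L_l$ consists of $d$ columns of $L$, and $G_l'$ consists of $d$ rows of $G'$.

Choose a unitary matrix $U$ that maps the range of $L_l$ into the span of the first $d$ coordinates. The matrix $UA_{j+1}$ has the same distribution as $A_{j+1}$. Split it into its first $d$ rows $A^{(1)}$ and its remaining rows $A^{(2)}$. Their joint distribution is at most $2^{n^2}$ times that of independent uniform matrices on balls of radius $1/n$. Since a nonnegative quantity is being bounded, the independent distribution may be used instead. Now fix $A^{(2)}$ as well.

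The integrand in (15) has become a function of $(\Xi,\,A^{(1)}\Xi+Z)$, where $Z$ consists of the first $d$ rows of $\varepsilon UL_lH_lG'_l$. Its norm $\|\cdot\|_\infty$ is at most $\Omega$, and it vanishes unless $\|\Xi\|\le n$. Write $A^{(1)}\Xi=(nA^{(1)})(\Xi/n)$, so that both factors range over unit balls.

By Lemma 7, the image of $\sigma_d-\omega_{d,2k}$ under $H_l\mapsto Z$ is $2k$-null. It is supported in $\|Z\|\le16\sqrt d\,\varepsilon\le t$. After normalization, Proposition 12 applies and gives the bound $\Omega^Ct^{1/4}$.

Integrating over the fixed variables and summing over $l$ costs a further factor $\Omega^C$. □

*Remark:* The matrix $A_{j+1}$ can have many more rows than columns, whereas Proposition 12 needs a wide matrix. Treating one block at a time removes this obstacle at the cost of a factor $M$ in the rank. This is what allows the number of layers to be a power of $n$.

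### C. Proof of Theorem 5

If $\|L\|_2\le8$, then $\|\Lambda(A_{j+1},L)\|_2\le2$. Since $A_{j+1}$ is independent of $A_1,\dots,A_j$, Lemma 14 gives
$$\mathbb E\|\Phi_{j+1}(L)-\Psi_{j+1}(L)\|_\infty\le(1+\Omega)^2\delta_j.\tag{16}$$
Apply $\mathcal S'-\mathcal W'$ and use Lemma 15. This yields $\delta_{j+1}\le\Omega^C(\delta_j+\varepsilon^{1/8})$ for $j+1<m$. Since $\delta_0=0$,
$$\delta_{m-1}\le\Omega^{Cm}\varepsilon^{1/8}.\tag{17}$$

It remains to show that $\mathbb E\Psi_m(B)$ hardly depends on $B$. Consider (15) with $L=B$. Suppose that the smallest singular value of $\Xi$ is at least $\varepsilon^{1/2}$, and let $\Xi^+$ be its pseudoinverse. Then
$$A_m\Xi+\varepsilon BG'=(A_m+\varepsilon BG'\Xi^+)\Xi.$$
This translates $A_m$ by at most $2\sqrt d\,\varepsilon^{1/2}$, which changes its distribution by at most $n^C\varepsilon^{1/2}$ in $L^1$.

For any other $\Xi$, some column lies within $\sqrt d\,\varepsilon^{1/2}$ of the span of the remaining columns. Such $\Xi$ occupy volume at most $\Omega^C\varepsilon^{1/2}$ within the support of $w$. Therefore
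$$\|\mathbb E\Psi_m(B)-\mathbb E\Psi_m(0)\|_\infty\le\Omega^C\varepsilon^{1/2}.\tag{18}$$

Lemma 13 and (16)–(18) give
$$\|P_B-P_{\tilde B}\|_1\le2n^{-3}+\Omega^{Cm}\varepsilon^{1/8}.$$
Finally, $m\log\Omega=O(mn^2(m+\log n))=O(n^{5/2})$, whereas $\log_2(1/\varepsilon)\ge n^{8/3}$. The right side is therefore at most $n^{-2}$ for large $n$. □

## VII. Eigenvectors and Linear Prediction

This section deduces Theorem 2. Take $\rho_0$ large, so that $n$ is also large, and set
$$m=\lfloor\rho^{1/4}/100\rfloor,\qquad M=16m+1,\qquad d=\lfloor n/M\rfloor,\qquad\varepsilon=\kappa^{-1/(3m)}.$$
Theorem 5 will be applied in dimension $n'=Md\ge n/2$.

Its hypotheses hold. Indeed, $M\le0.17\rho^{1/4}$, so $d\ge n/(2M)\ge\max\{M^3,n^{3/4}\}$. Also, $\log_2(1/\varepsilon)\ge n^{11/4}$, and
$$\frac{d^2}{8M}\log_2\frac1\varepsilon\ge\frac{n^2}{6M^4}\log_2\kappa\ge\frac{n^2}\rho\log_2\kappa.$$
The algorithm reads at most $2^m-1$ snapshots, and it can be made to idle for the rest.

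Let $R=LL^H$ with $L=\frac12\mathrm{diag}\{I_{n-n'},L_B\}$. The extra coordinates can be generated within the transitions $K_t$, so Theorem 5 applies with error at most $4n^{-2}$.

For each index $i$ among the last $d$ coordinates, let $B_i$ be the identity matrix with the corresponding diagonal entry replaced by $1/n$. For $B=I$ or $B=B_i$,
$$L=\tfrac12UD,\qquad D=\mathrm{diag}\{I_{n-n'},I_a,\varepsilon I_a,\dots,\varepsilon^{m-1}I_a,\varepsilon^mB\},$$
where $U$ is unit lower triangular and $\|U-I\|\le\sqrt m/n'\le n^{-1/2}$. The singular values of $L$ thus lie between $1/4$ and $1$ times those of $D$. It follows that $R\in\mathcal R$, and that $\lambda_2/\lambda_1\ge n^2/16$ when $B=B_i$.

*Proof of Theorem 2, Part 1:* Let $B=B_i$, and let $v$ be the unit minimal eigenvector. Then $\|DU^Hv\|\le2\varepsilon^m/n$. Every diagonal entry of $D$ other than the $i$th is at least $\varepsilon^m$. The part of $v$ outside coordinate $i$ therefore has norm at most $2/n+n^{-1/2}\le2n^{-1/2}$. Hence
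$$|\hat v^Hv|^2\le2|\hat v_i|^2+8/n.$$
By Theorem 5, the mean of $|\hat v_i|^2$ under $B_i$ is within $4n^{-2}$ of its mean under $B=I$. The latter means sum to at most one. Averaging over $i$ and the $A_j$ gives
$$\mathbb E|\hat v^Hv|^2\le2/d+8/n^2+8/n\le n^{-1/2}.$$
Some choice of $i$ and the $A_j$ does no better than this average. □

*Proof of Theorem 2, Part 2:* Since $L$ is lower triangular, the optimal mean square error is $|L_{nn}|^2$. It equals $s^2=\varepsilon^{2m}/4$ for $B=I$ and $s^2/n^2$ for $B=B_n$.

Extend the algorithm by one step. It applies its predictor to a fresh snapshot and accepts if the squared error is at most $s^2n^{-1/2}$. This needs no extra memory.

If $B=I$, then for any predictor the error is complex Gaussian with variance at least $s^2$. The acceptance probability is thus at most $n^{-1/2}$. If $B=B_n$ and the predictor is within a factor $n$ of the optimum, then Markov's inequality bounds the rejection probability by $n^{-1/2}$.

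By Theorem 5, the probability of producing such a predictor under $B_n$, averaged over the $A_j$, is at most $2n^{-1/2}+4n^{-2}\le3n^{-1/2}$. □

## VIII. A Recursive Algorithm

This section proves Theorem 3. The main task is to evaluate $x^HR^{-1}x$ for a unit vector $x$.

Split an orthonormal basis of $x^\perp$, chosen as a fixed function of $x$, into $J\le2\rho$ groups of at most $b=\lceil n/\rho\rceil$ vectors. Let $V_j$ be the span of the first $j$ groups. For $u\perp V_j$, define
$$F_j(u)=\min_{z\in V_j}(u+z)^HR(u+z).$$
This is a Hermitian form with eigenvalues in $[1/\kappa,1]$, and $F_J(x)=1/(x^HR^{-1}x)$. Put $\theta_j=n^{-5}(50n)^{j-J}$. Note that $\theta_0\ge1/\kappa$.

*Algorithm 16 (Evaluating $F_j$):* Given a unit vector $u\perp V_j$, the following estimates $F_j(u)$ with relative error $\theta_j$.

1) If $j=0$, return the average of $|u^Hy_t|^2$ over $n_0$ fresh snapshots.
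2) Let $Q$ denote the unknown matrix of $F_{j-1}$ in the basis consisting of $u$ followed by group $j$. Set $P:=I$ and $\tau:=5n\theta_{j-1}$.
3) Let $p_\alpha$ be the columns of $P^{-1/2}$. Evaluate $F_{j-1}$ recursively, after normalizing, at each $p_\alpha$ and at each $p_\alpha+\jmath^sp_\beta$ with $\alpha<\beta$ and $0\le s\le3$. Form a Hermitian estimate $\hat Q$ by polarization. Set $P:=\hat Q+\tau P$.
4) Perform Step 3 a total of $\lceil2\log_2\kappa\rceil$ times. Return $1/(P^{-1})_{11}$.

*Proof of Theorem 3:* Suppose that the recursive calls are accurate and that $Q\preceq P$. Each entry of $P^{-1/2}(\hat Q-Q)P^{-1/2}$ then has magnitude at most $2\theta_{j-1}$, so this matrix has norm at most $2n\theta_{j-1}$. The updated matrix $P'$ therefore satisfies
$$Q\preceq P'\preceq Q+2\tau P.$$
There is enough slack here to round all stored numbers to multiples of $\kappa^{-10}$. After the last repetition,
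$$Q\preceq P\preceq(1-2\tau)^{-1}Q+\kappa^{-2}I\preceq(1+5\tau)Q.$$
Since $F_j(u)=1/(Q^{-1})_{11}$ and $5\tau\le\theta_j/2$, the returned value is accurate.

Each level of the recursion stores $O(b^2)$ words, and the current vector $u$ is determined by $x$ and this stack. The memory is thus $O(Jb^2+n)=O(n^2/\rho)$ words. One evaluation of $F_J$ makes $(n\log\kappa)^{O(\rho)}$ calls to Step 1. By the Chernoff bound, $n_0=C\theta_0^{-2}\rho\log(n\log\kappa)$ makes all the calls in $n^2$ evaluations accurate with probability at least $1-1/n$.

Let $G=R^{-1}$ for the minimal eigenvector, and $G=R$ for the maximal one. In the latter case, Step 1 alone evaluates $x^HGx$ with relative error $n^{-5}$, using $n^{O(1)}$ snapshots. In either case, polarization with the coordinate vectors computes $Gx$ to within $O(n^{-4}\|G\|_2)$ from $O(n)$ evaluations.

Run the power method from a uniformly random unit vector. With probability at least $1-1/n$, the tangent $\xi$ of its angle to the wanted eigenvector is initially at most $n$. The top eigenvalue of $G$ is at least twice the next one. While $\xi\le n$, each iteration therefore replaces $\xi$ by at most $0.6\,\xi+O(n^{-3})$. After $O(\log n)$ iterations, $\xi\le1/n$. □

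## IX. Discussion

The limits of Theorem 2 are as follows.

First, the eigenvalue spread must be very large. Each layer gains a power of $\varepsilon$ and loses a power of $\Omega$, and the gain must dominate. Treating moderate spreads would require avoiding the signed weights of Lemma 8 and the losses in Section IV.

Second, memory is measured in words of $\log_2\kappa$ bits, which is, up to a constant factor, the precision used by the quadratic-memory method. An algorithm with $n(\log\kappa)^2$ bits is not excluded, because in the present regime that exceeds $n^2$ words.

Third, the bound concerns snapshots. It does not restrict methods that have exact access to the matrix, such as [1, Algorithm 27].

Theorems 2 and 3 place the logarithm of the required number of snapshots between $\Omega(\rho^{1/4})$ and $O(\rho\log(n\log\kappa))$. The correct power of $\rho$ is left open.

Complex data simplify Lemma 8, because the power of $\det(-\partial)$ is then always an integer. Nevertheless, identifying $\mathbb C^n$ with $\mathbb R^{2n}$ turns Theorem 5 into a statement about real Gaussian snapshots, in which every eigenvalue is repeated twice.

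## X. Conclusion

This paper established a memory–sample tradeoff for Gaussian snapshots whose eigenvalue spread may be as large as $\kappa\ge2^{n^3}$. With $O(n)$ words of $\log_2\kappa$ bits, a well-separated maximal eigenvector can be found from polynomially many snapshots. A well-separated minimal eigenvector requires $2^{\Omega(n^{1/4})}$ snapshots in the worst case, as does linear prediction. In this regime, the asymmetry noted in [1] is a property of the problem that no choice of update rule or parameterization can remove.
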